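\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\step}[1]{\stackrel{#1}{\longrightarrow}}
\newcommand{\pbis}{\precapprox}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\dlf}{\id{dlf}}
\newcommand{\prt}{\id{part}}
\newcommand{\nxt}{\id{next}}
\newcommand{\cut}{\id{cut}}
\newcommand{\HAck}{\mathbf{F}_{\omega^\omega}}

\title{Failure of Round-Robin Controlled System Synthesis for Modal Logic
Is Hyper-Ackermann-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the synthesis framework of van Hulst, Reniers and Fokkink, a controlled
system is an object of the same kind as a plant, so it can be controlled
again. We ask what happens when several requirements in their modal logic are
synthesized in turn, each result serving as the plant of the next round. For
every finite plant, either failure is unavoidable, or the most permissive
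outcome of $n$ rounds is eventually constant up to simulation equivalence,
with a computable limit. Deciding which case applies is complete for the
hyper-Ackermannian class $\HAck$, and the number of rounds that can precede an
unavoidable failure has no multiply-recursive bound. Both lower bounds hold
for deterministic plants and two requirements, one of which is
deadlock-freeness. By contrast, the conjunction of the requirements can be
handled in exponential time. The gap is caused by existential modalities for
uncontrollable events: without them, exponentially many rounds suffice.
\end{abstract}

\section{Introduction}

This paper studies the repeated application of controlled system synthesis.
Van Hulst, Reniers and Fokkink \cite{hrf} restrict a non-deterministic
\emph{plant} so that it satisfies a modal \emph{requirement}, without disabling
uncontrollable events. Their method returns a new transition system and no
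separate controller. When a further requirement arrives, this system can
therefore be used as the plant. The second synthesis may invalidate the first
requirement, in which case one synthesizes the first again, and so on. We call
this \emph{round-robin synthesis}, and we ask whether it converges and how many
rounds it takes.

If synthesis only deleted transitions from a fixed finite structure, the
answer would be immediate. But it also copies states. Consider the plant
\[
x\step{\id{stop}}y\step{\id{start}}x
\]
with $\id{start}$ controllable. The first requirement,
$\dm{\id{stop}}[\id{start}]\id{false}$, says that a permanent stop is possible.
The second is deadlock-freeness, $\square\dlf$. A maximally permissive solution
for the first keeps the whole plant and adds a $\id{stop}$-step to a deadlocked
copy of $y$. If $\id{stop}$ is controllable, the second round deletes the copy,
the third restores it, and this continues forever, although the requirements
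contradict each other. If $\id{stop}$ is uncontrollable, the copy cannot be
deleted and the second round fails. A witness for an uncontrollable event is
thus a commitment that binds all later rounds. Such commitments accumulate,
and we show that the order in which they were made can store the contents of a
queue.

The contribution has three parts. All of them concern finite plants and the
logic of \cite{hrf}.

First, round-robin synthesis always converges, in the following sense. Either
there is a round that no choice of intermediate results can complete, or the
most permissive outcome of $n$ rounds is eventually constant up to simulation
equivalence. We can decide which case applies and compute the limit
(Theorem~\ref{thm:conv}). In general, the intermediate results may have to be
chosen with later rounds in mind. If the plant is deterministic on
uncontrollable events, each round has an optimal result and no foresight is
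needed (Theorem~\ref{thm:opt}).

Second, convergence can be extremely slow. Deciding whether failure is
unavoidable is $\HAck$-complete, even for deterministic plants and two
requirements, the second being $\square\dlf$ (Theorem~\ref{thm:hard}). In these
instances every successful optimal round solves the synthesis problem of
\cite{hrf} and removes no behavior at all, up to simulation. Failure may
nevertheless follow, after a number of rounds that no multiply-recursive
function of the input size bounds. For one fixed pair of requirements, this
number has no primitive recursive bound in the size of the plant.

Third, we identify the operators responsible (Theorem~\ref{thm:tame}). If
$\dm{e}$ is used only for controllable $e$, exponentially many rounds suffice.
If no $[e]$ or $\square$ occurs under a modality $\dm{e'}$, the limit solves the
conjunction of the requirements. The example shows that it need not do so in
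general.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:def}
states the problem. Section~\ref{sec:syn} gives a construction that describes
all rounds at once, and Section~\ref{sec:corr} proves it correct. The upper and
lower bounds follow in Sections~\ref{sec:conv} and~\ref{sec:hard}.

\section{Related Work}
\label{sec:related}

The closest work is \cite{hrf} and its journal version \cite{hrf2}. From it we
take the model, the logic, the pairing of states with formulas, and the
operation $\prt$. The use of partial bisimulation, both for controllability and
for comparing systems, comes from \cite{baeten,hrf,hrf2}. These papers treat a
single round. We compare further work in three respects: the treatment of
several requirements, the treatment of branching behavior, and the proof
technique.

Iterating supremal operators is a standard method in language-based
supervisory control \cite{wr}. Moor and others \cite{moor} give conditions
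under which an iteration of several such operators converges finitely.
Arguments of this kind keep the iterates within a finite family of automata,
and the witnesses added in our setting prevent this. Avni and others
\cite{avni} also treat objectives separately, but they combine the resulting
policies at run time through a scheduler.

Control for $\mu$-calculus requirements is studied in \cite{avw}, and its
maximally permissive form in \cite{pr}. Wang and others \cite{wang} construct
maximally permissive supervisors for non-deterministic plants with required
events. In each case the specification is synthesized as a whole. Refinement
modal logic \cite{rml} quantifies over restrictions of a model, and nested
quantifiers describe a fixed number of successive restrictions. Our separate
treatment of each witness resembles the reduction axioms of that logic. Our
question concerns unboundedly many restrictions, and we know of no earlier
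convergence result or complexity bound for it.

The upper bound uses the backward method for well-structured systems
\cite{acjt,fs} and the analysis of Higman's lemma by Schmitz and Schnoebelen
\cite{ss}. The lower bound reduces from lossy channel systems \cite{aj}, whose
hardness is due to Chambart and Schnoebelen \cite{cs}. The idea of storing a
channel in an ordered family of finite-state components is known from
alternating timed automata \cite{lw,ow}. Here the components are the rounds of
synthesis themselves.

\section{Definitions}
\label{sec:def}

Events are partitioned into a controllable set $\mathcal C$ and an
uncontrollable set $\mathcal U$, and $\mathcal P$ is a set of state properties.
The first two definitions recall the setting of \cite{hrf}.

\begin{definition}
A \emph{Kripke-LTS} $k=(X,L,\longrightarrow,x_0)$ has a finite set $X$ of
states, a labeling $L:X\to2^{\mathcal P}$, finitely many transitions
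$x\step{e}x'$, and an initial state $x_0$. A relation $R$ between the states of
two Kripke-LTSs is a \emph{simulation} if for all $(y,x)\in R$:
\begin{enumerate}
\item $y$ and $x$ have the same label; and
\item every step $y\step{e}y'$ is matched by a step $x\step{e}x'$ with
$(y',x')\in R$.
\end{enumerate}
It is a \emph{partial bisimulation} if in addition:
\begin{enumerate}
\item[3.] every step $x\step{e}x'$ with $e\in\mathcal U$ is matched by a step
$y\step{e}y'$ with $(y',x')\in R$.
\end{enumerate}
We write $y\preceq x$, respectively $y\pbis x$, if such a relation contains
$(y,x)$.
\end{definition}

Both relations are preorders. Systems are compared through their initial
states, and $\simeq$ denotes simulation in both directions. A system is
\emph{deterministic} if every state has at most one outgoing step for each
event, and \emph{$\mathcal U$-deterministic} if this holds for the events in
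$\mathcal U$.

\begin{definition}
A \emph{state-based} formula $b$ is a Boolean combination of properties and the
constants $\id{true}$ and $\id{false}$. \emph{Requirements} are given by
\[
f::=b\mid f\wedge f\mid b\vee f\mid[e]f\mid\dm{e}f\mid\square f\mid
\Diamond b\mid\dlf.
\]
A state satisfies $[e]f$ if all its $e$-successors satisfy $f$, and $\dm{e}f$ if
one does. It satisfies $\square f$ if all states reachable in zero or more
steps satisfy $f$, and $\Diamond b$ if one of them satisfies $b$. It satisfies
$\dlf$ if it has an outgoing step.
\end{definition}

We treat state-based formulas as atomic. A set of formulas is satisfied if all
its members are.

\begin{definition}
A \emph{controlled system} for $k$ and $f$ is a Kripke-LTS $s$ with $s\pbis k$
and $s\vDash f$. It is \emph{maximally permissive} if $s'\preceq s$ whenever
$s'\preceq k$ and $s'\vDash f$. It is \emph{optimal} if $s'\pbis s$ for every
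controlled system $s'$ for $k$ and $f$.
\end{definition}

The synthesis problem of \cite{hrf} asks for a maximally permissive controlled
system. This determines the result only up to $\simeq$, and equivalent systems
may differ as plants. In the introductory example with $\id{stop}$
uncontrollable, the systems with and without the deadlocked copy are
equivalent, but only the latter can be made deadlock-free. To make the question
independent of such choices, we allow every controlled system in every round.

\begin{definition}
\label{def:run}
Let $k$ be a plant and $f_1,\dots,f_m$ requirements, and put $f_{i+m}=f_i$. A
\emph{run} of length $n$ is a sequence $k=s_0,s_1,\dots,s_n$ in which each $s_i$
with $i\geq1$ is a controlled system for $s_{i-1}$ and $f_i$. The run is
\emph{optimal} if each of these is optimal. We call $s_n$ an \emph{outcome} of
$n$ rounds, and a \emph{greatest} outcome if it simulates all outcomes of $n$
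rounds.

The \emph{horizon} is the supremum of the lengths of runs. Round-robin
synthesis \emph{converges within $N$ rounds} if there is no run of length $N$,
or if greatest outcomes of $n$ rounds exist for all $n\geq N$ and are all
simulation equivalent. The \emph{failure problem} asks whether the horizon is
finite.
\end{definition}

If a member of a run satisfies all requirements, it can be repeated forever. So
when the horizon is finite, every round leaves some requirement violated, and
there is always a reason to start another.

\section{Synthesis}
\label{sec:syn}

Fix $k=(X,L,\longrightarrow,x_0)$ and $f_1,\dots,f_m$. Let $\Gamma$ consist of
all sets of sub-formulas of the requirements. We pair a plant state with a word
over $\Gamma$, whose $i$-th letter lists the obligations of round $i$.

\begin{definition}
A \emph{position} of \emph{height} $n$ is a pair $(x,w)$ with $x\in X$ and
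$w=w_1\cdots w_n\in\Gamma^n$. A \emph{column} for it is a sequence
$x=y_0,y_1,\dots,y_n$ of states of arbitrary Kripke-LTSs with
$y_i\pbis y_{i-1}$ and $y_i\vDash w_i$ for $1\leq i\leq n$. A position is
\emph{feasible} if it has a column. The \emph{initial position} of height $n$
is $\iota_n=(x_0,\{f_1\}\cdots\{f_n\})$.
\end{definition}

Columns for $\iota_n$ are the same as runs of length $n$. We call $w_i$
\emph{layer} $i$, with layer $1$ at the bottom. We write $w|i$ for
$w_1\cdots w_i$ and call $(x,w|i)$ a \emph{prefix} of $(x,w)$.

\begin{definition}
For $o\in\Gamma$, let $\prt(x,o)$ be the least superset of $o$ that contains $g$
and $h$ whenever it contains $g\wedge h$, contains $h$ whenever it contains
$\square h$, and contains $h$ whenever it contains $b\vee h$ with
$x\not\vDash b$. Let
\[
\nxt(x,e,o)=\{h\mid[e]h\in\prt(x,o)\}\cup\{\square h\mid\square h\in\prt(x,o)\}.
\]
For a position $(x,w)$, the word $w^e$ results from applying $\nxt(x,e,\cdot)$
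to every layer, and $w^e[i,h]$ results from then adding $h$ to layer $i$.

A step $x\step{e}x'$ gives $(x,w)$ the \emph{plain successor} $(x',w^e)$. It
also gives a \emph{witness successor} $(x',w^e[i,h])$ for every $i$ and every
$\dm{e}h\in\prt(x,w_i)$. An \emph{$e$-move} leads from $(x,w)$ to one of these
successors or, if $e\in\mathcal C$, to any prefix of one.
\end{definition}

A controllable step that is needed in round $i$ must exist in all earlier
rounds, but later rounds may delete it. An uncontrollable step persists.
Accordingly, put $\cut_e^i(w)=w|i$ for $e\in\mathcal C$, and $\cut_e^i(w)=w$ for
$e\in\mathcal U$.

\begin{definition}
\label{def:viable}
A set $P$ of positions \emph{supports} $(x,w)$ if the following conditions
hold, where $i$ ranges over the layers of $w$.
\begin{description}
\item[(V1)] Every state-based formula in $\prt(x,w_i)$ holds in $x$.
\item[(V2)] If $x\step{e}x'$ and $e\in\mathcal U$, then $(x',w^e)\in P$.
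\item[(V3)] If $\dm{e}h\in\prt(x,w_i)$, then $(x',\cut_e^i(w^e[i,h]))\in P$ for
some step $x\step{e}x'$.
\item[(V4)] If $\dlf\in\prt(x,w_i)$, then $(x',\cut_e^i(w^e))\in P$ for some
event $e$ and step $x\step{e}x'$.
\item[(V5)] If $\Diamond b\in\prt(x,w_i)$, there is a sequence
$(x,w|i)=p_0,p_1,\dots,p_r$ with $r\geq0$, such that each $p_{j+1}$ is a plain
successor of $p_j$ and lies in $P$, and the state of $p_r$ satisfies $b$.
\end{description}
The set $P$ is \emph{viable} if it supports each of its members.
\end{definition}

Two systems will describe the result of $n$ rounds. The first includes the
witnesses. The second omits them, and its size is bounded independently of $n$.
Both take their labels from the plant.

\begin{definition}
The states of $S^n$ are the feasible positions of height $n$, and its
transitions are the moves between them.

The states of $M^n$ are the tuples $(x,o_1,\dots,o_m)$, with $o_j$ a set of
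sub-formulas of $f_j$, for which $(x,o_1\cdots o_n)$ is feasible. Here
$o_{i+m}=o_i$. For every $x\step{e}x'$, such a state has an $e$-step to
$(x',\nxt(x,e,o_1),\dots,\nxt(x,e,o_m))$, provided this tuple is a state.

If $\iota_n$ is feasible, the initial states are $\iota_n$ and
$(x_0,\{f_1\},\dots,\{f_m\})$, respectively. We identify $S^0$ with $k$.
\end{definition}

\section{Correctness}
\label{sec:corr}

We first show that the feasible positions form the largest viable set.

\begin{lemma}
\label{lem:step}
Let $y_0,\dots,y_n$ be a column for $(x,w)$, and let $y_i\step{e}z_i$ with
$0\leq i\leq n$. Then $z_i$ is entry $i$ of a column $z_0,z_1,\dots$ for
$(z_0,\cut_e^i(w^e))$ in which $y_j\step{e}z_j$ for every entry $z_j$.
\end{lemma}
\begin{proof}
Clause 2 of partial bisimulation yields $z_{i-1},\dots,z_0$ in turn. If
$e\in\mathcal U$, clause 3 yields $z_{i+1},\dots,z_n$. Each $y_j$ has the label
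of $x$, so $y_j\vDash\prt(x,w_j)$ for $j\geq1$. Hence
$z_j\vDash\nxt(x,e,w_j)$.\qed
\end{proof}

Throughout, a \emph{subword} is obtained by deleting arbitrary letters.

\begin{lemma}
\label{lem:feas}
If $(x,w)$ is feasible and $w'$ is a subword of $w$, then $(x,w')$ is feasible.
The set of feasible positions is viable.
\end{lemma}
\begin{proof}
For the first claim, delete entries of a column and use transitivity of
$\pbis$. For the second, take a column $y_0,\dots,y_n$ for $(x,w)$. Condition
(V1) holds because $y_i\vDash\prt(x,w_i)$ and $y_i$ has the label of $x$. For
(V2), apply Lemma~\ref{lem:step} to the given step of $y_0$. For (V3), apply it
to a step $y_i\step{e}z_i$ with $z_i\vDash h$. For (V4), apply it to any step of
$y_i$. For (V5), start from the column $y_0,\dots,y_i$ and apply it repeatedly
along a path from $y_i$ to a state satisfying $b$.\qed
\end{proof}

\begin{lemma}
\label{lem:viable}
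Let $P$ be viable and let $p\in P$ have height $n$. For $0\leq i\leq n$, let
$s_i$ consist of the positions in $P$ of height between $i$ and $n$, with the
moves between them as transitions and initial state $p$. Then the plant state
of $p$, followed by $s_1,\dots,s_n$, is a column for $p$. In particular, $p$ is
feasible.
\end{lemma}
\begin{proof}
By (V2), projection onto plant states is a partial bisimulation from $s_0$ to
the plant. Uncontrollable moves preserve height, so the identity on the states
of $s_i$ shows $s_i\pbis s_{i-1}$.

It remains to show, for $i\geq1$, that every state $(x,w)$ of $s_i$ satisfies
every $h\in\prt(x,w_i)$. We use induction on $h$. State-based formulas hold by
(V1). Conjunctions and disjunctions follow from the definition of $\prt$. If
$h=[e]g$, every $e$-move within $s_i$ puts $g$ into layer $i$. If $h=\square g$,
every move within $s_i$ puts $\square g$ into layer $i$, so the induction
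hypothesis for $g$ applies in all reachable states. For $\dm{e}g$ and $\dlf$,
conditions (V3) and (V4) give a suitable move to a position of height at
least~$i$.

For $\Diamond b$, follow the plant path underlying $p_0,\dots,p_r$ in (V5),
maintaining a state of $s_i$ with prefix $p_j$. On a controllable event, move to
$p_{j+1}$ itself. On an uncontrollable event, move to the plain successor, which
lies in $P$ by (V2) and has prefix $p_{j+1}$.\qed
\end{proof}

The conditions on a position never refer to positions of greater height. The
feasible positions up to height $n$ can therefore be computed by repeatedly
discarding unsupported ones, in time polynomial in the input size and
$|\Gamma|^n$.

\begin{lemma}
\label{lem:sim}
If $(x,o_1,\dots,o_m)$ is a state of $M^n$ and $y_0,\dots,y_n$ is a column for
$(x,o_1\cdots o_n)$, then $y_n\preceq(x,o_1,\dots,o_m)$.
\end{lemma}
\begin{proof}
The pairs described form a simulation. Indeed, by Lemma~\ref{lem:step} with
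$i=n$, every step of $y_n$ leads to the last entry of a column for a plain
successor. That successor is therefore feasible.\qed
\end{proof}

\begin{theorem}
\label{thm:greatest}
A run of length $n$ exists if and only if $\iota_n$ is feasible. In that case
$S^n$ is a greatest outcome of $n$ rounds, and $S^n\simeq M^n$.
\end{theorem}
\begin{proof}
The first claim holds by definition. Lemma~\ref{lem:viable}, applied to
$\iota_n$ and the set of feasible positions, gives a run ending in $S^n$. By
Lemma~\ref{lem:sim}, $M^n$ simulates every outcome. Finally, the map
$(x,o_1,\dots,o_m)\mapsto(x,o_1\cdots o_n)$ shows $M^n\preceq S^n$.\qed
\end{proof}

With $m=n=1$, this decides in exponential time whether a conjunction of
requirements has a controlled system, and if so constructs one that simulates
all others.

The run in Theorem~\ref{thm:greatest} is built with knowledge of $n$. For
$\mathcal U$-deterministic plants this is unnecessary, even though the
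intermediate systems need not be $\mathcal U$-deterministic.

\begin{theorem}
\label{thm:opt}
Let $k$ be $\mathcal U$-deterministic and let $n\in\mathbb N$ be at most the
horizon. Then $S^0,\dots,S^n$ is an optimal run. Every optimal run agrees with
this sequence up to $\pbis$ in both directions, and can be extended optimally
as long as its length is below the horizon.
\end{theorem}
\begin{proof}
Let $n\geq1$. We first show that removing the top layer witnesses
$S^n\pbis S^{n-1}$. It preserves feasibility and maps moves to moves, which
gives clause 2. For clause 3, consider an uncontrollable move of $(x,w|(n-1))$
along $x\step{e}x'$. A plain move is matched by (V2). A witness move for $h$ in
layer $i$ is matched by $(x',w^e[i,h])$. This position is feasible by (V3),
since $x'$ is the only $e$-successor of $x$.

Next we show $s\pbis S^n$ for every outcome $s$ of $n$ rounds. Relate $y_n$ to
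$(x,w)$ whenever $y_0,\dots,y_n$ is a column for $(x,w)$. Clause 2 follows from
Lemma~\ref{lem:step} with $i=n$. For clause 3, consider an uncontrollable move
along $x\step{e}x'$. If it is plain, apply Lemma~\ref{lem:step} with $i=0$. If
it adds $h$ to layer $i$, apply that lemma to a step $y_i\step{e}z_i$ with
$z_i\vDash h$. The resulting column starts in $x'$ by
$\mathcal U$-determinism, so it is a column for the target of the move.

Thus $S^0,\dots,S^n$ is a run. Every controlled system for $S^{n-1}$ and $f_n$
is an outcome of $n$ rounds, so $S^n$ is optimal. The last claim follows by
induction: plants that are related by $\pbis$ in both directions have the same
controlled systems, and any two optimal ones are related in this way.\qed
\end{proof}

\section{Convergence}
\label{sec:conv}

Let $F_{\omega^\omega}$ be the function at level $\omega^\omega$ of the
fast-growing hierarchy. A bound is \emph{hyper-Ackermannian} if it has the form
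$F_{\omega^\omega}(\pi(\cdot))$ with $\pi$ multiply recursive. The class $\HAck$
consists of the problems decidable in such time, and hardness refers to
multiply-recursive reductions. An elementary function of a hyper-Ackermannian
bound again has a hyper-Ackermannian bound \cite[Sect.~4]{schmitz}. We use the
following case of the length function theorem; see \cite[Eq.~(37)]{ss} together
with \cite[Thm.~4.2]{schmitz}.

\medskip\noindent\textbf{Fact A.} \emph{Let $\alpha_0,\alpha_1,\dots$ be words
over $p$ letters with $|\alpha_t|<c^{t+1}$, none of which is a subword of a later
one. The length of the sequence has a hyper-Ackermannian bound in $p+c$.}
\medskip

Order positions with the same plant state by the subword relation. By
Lemma~\ref{lem:feas}, the infeasible positions form an upward closed set. We
compute it from below. Put
$K=|{\longrightarrow}|+|X|\cdot|\Gamma|^{|\Gamma|}$.

\begin{lemma}
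\label{lem:back}
Let $D$ be an upward closed set of positions whose minimal elements have height
at most $\ell$. Let $D'$ consist of $D$ and all positions not supported by the
complement of $D$. Then $D'$ is upward closed, and its minimal elements have
height at most $K\ell+1$.
\end{lemma}
\begin{proof}
For a set $J$ of indices, \emph{restricting} a position to $J$ means deleting
its layers outside $J$. Consider one instance of (V1)--(V5) for $(x,w)$. It
concerns one formula in one layer $i$, except for (V2), where $i$ plays no role.
The instance tests certain positions for membership, one for each relevant
plant step or, in (V5), each nonempty plant path. If it fails, it still fails
when more of these tests are negative.

The tested positions are computed from $w$ layer by layer. So if $i\in J$, the
corresponding instance for the restriction of $(x,w)$ to $J$ tests exactly their
restrictions to $J$. As $D$ is upward closed, failure for the restriction
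implies failure for $(x,w)$. Hence $D'$ is upward closed.

Now suppose that the instance fails for $(x,w)$. It tests at most $K$ distinct
positions. This is clear for (V1)--(V4). In (V5), each tested position consists
of a plant state and the image of $w|i$ under some map $\Gamma\to\Gamma$. For
each tested position in $D$, choose at most $\ell$ indices such that its
restriction to them lies in $D$. Let $J$ consist of $i$ and all chosen indices.
Then $|J|\leq K\ell+1$, and the instance fails for the restriction of $(x,w)$
to~$J$.\qed
\end{proof}

\begin{theorem}
\label{thm:conv}
Round-robin synthesis converges within a number $N$ of rounds that has a
hyper-Ackermannian bound in the input size. Both $N$ and $M^N$ can be computed
in hyper-Ackermannian time, and $M^n=M^N$ for all $n\geq N$. In particular, the
failure problem is in $\HAck$.
\end{theorem}
\begin{proof}
Let $D_0=\emptyset$ and $D_{t+1}=D_t'$. By Lemma~\ref{lem:back}, the minimal
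elements of $D_{t+1}$ have height at most $(K+1)^t$. As long as
$D_{t+1}\neq D_t$, choose a minimal element $(x,w)$ of $D_{t+1}$ outside $D_t$,
and let $\alpha_t$ be the word $xw$ over the disjoint union of $X$ and $\Gamma$.
No $\alpha_t$ is a subword of a later one, because the sets are upward closed
and increasing. Fact A, with $c=K+2$, gives a hyper-Ackermannian bound on the
first $T$ with $D_{T+1}=D_T$.

The complement of $D_T$ is viable, so its members are feasible by
Lemma~\ref{lem:viable}. Conversely, Lemma~\ref{lem:feas} and induction on $t$
show that no $D_t$ contains a feasible position. Thus $D_T$ is the set of
infeasible positions. Its minimal elements have height at most
$\ell=(K+1)^T$. They can be computed stage by stage, by inspecting all positions
up to the current height bound, in time elementary in $\ell$ and the input size.

Let $N=m\ell$ and $n\geq N$. The periodic word $o_1\cdots o_n$ contains every
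word of length at most $\ell$ over $\{o_1,\dots,o_m\}$ as a subword. So
$(x,o_1\cdots o_n)$ is infeasible exactly when some minimal element $(x,w)$ of
$D_T$ uses only these letters. This does not depend on $n$, and hence
$M^n=M^N$. Convergence follows from Theorem~\ref{thm:greatest}, and the horizon
is finite exactly when $\iota_N\in D_T$.\qed
\end{proof}

If the horizon is infinite, we call $M^N$ the \emph{limit}. The last paragraph
of the proof shows that it does not depend on the order of the requirements. We
now turn to two fragments that behave better.

\begin{theorem}
\label{thm:tame}
Let $\sigma$ be the total size of the requirements.
\begin{enumerate}
\item If $\dm{e}$ occurs only for $e\in\mathcal C$, round-robin synthesis
converges within $1+m|X|4^\sigma$ rounds.
\item If no $[e]$ or $\square$ occurs under a modality $\dm{e'}$, the horizon is
infinite exactly when there is a controlled system for $k$ and
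$f_1\wedge\dots\wedge f_m$. The limit is then such a system, and it simulates
all others.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) A \emph{profile} is a tuple $\rho=(x,o_1,\dots,o_m,o)$, with $o_j$ a set of
sub-formulas of $f_j$ and $o\in\Gamma$. There are at most $\kappa=|X|4^\sigma$
profiles. For $n\geq1$ put $\rho(n)=(x,o_1\cdots o_{n-1}o)$, and let $Z_n$ be
the set of profiles for which $\rho(n)$ is infeasible. Deleting the lowest $m$
layers shows $Z_n\subseteq Z_{n+m}$.

The plain successors of $\rho(n)$, and the witness successors for its top
layer, have the form $\rho'(n)$, where $\rho'$ is computed from $\rho$
independently of $n$. Call a set $A$ of profiles \emph{closed} if, for each
member, (V2) and the top-layer instances of the other conditions can be met by
profiles in $A$. This notion does not depend on $n$.

We claim that the complement of $Z_{n+1}$ is the largest closed set whose
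members all satisfy $(x,o_1,\dots,o_m,o_n)\notin Z_n$. It is such a set by
Lemma~\ref{lem:feas}. Conversely, let $A$ be such a set, and add the positions
$\rho(n+1)$ for $\rho\in A$ to the feasible positions. Each added position has a
feasible prefix of height $n$. Since $\dm{e}$ occurs only for controllable $e$,
its conditions for layers $i\leq n$ are those of this prefix. The one exception
is (V4) with an uncontrollable step, which follows from (V2). The enlarged set
is therefore viable, and Lemma~\ref{lem:viable} proves the claim.

So $Z_{n+1}$ is determined by $Z_n$ and $n\bmod m$. The chain
$Z_1\subseteq Z_{1+m}\subseteq\cdots$ has $Z_n=Z_{n+m}$ for some
$n\leq1+m\kappa$, and from there on the whole sequence has period $m$. From that
point, feasibility of $(x,o_1\cdots o_n)$ is periodic in $n$. Once lost, it is
never regained, so it is constant. Hence $M^n$ is constant.

(2) A controlled system $s$ for the conjunction gives runs $k,s,\dots,s$ of
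every length. So the horizon is infinite and the limit simulates $s$.

Conversely, let the horizon be infinite, with limit $M$. By (V2), $M\pbis k$.
Fix $j$, and choose $n\geq1$ with $n\equiv j\pmod m$ and $M=M^n$. We show that
every state $(x,o_1,\dots,o_m)$ of $M$ satisfies every $h\in\prt(x,o_j)$. For
state-based formulas, $\wedge$, $\vee$, $[e]$ and $\square$, the induction is as
in Lemma~\ref{lem:viable}. Any other $h$ contains neither $[e]$ nor $\square$,
so its truth passes from a state to every state simulating it. It holds in the
last entry of a column for $(x,o_1\cdots o_n)$, and Lemma~\ref{lem:sim} applies.
Thus $M\vDash f_j$.\qed
\end{proof}

\section{Hardness}
\label{sec:hard}

A \emph{lossy channel system} $\Lambda$ has a finite set $Q$ of control states
including $q_0$ and $q_f$, a finite alphabet $\Sigma$, and transitions
$\tau=(q,\id{op},q')$. A configuration is a pair
$(q,\gamma)\in Q\times\Sigma^*$, initially $(q_0,\varepsilon)$. An \emph{idle}
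transition leaves $\gamma$ unchanged. \emph{Writing} $a$ changes $\gamma$ to
$\gamma a$. \emph{Reading} $a$ changes $\gamma'a\gamma''$ to $\gamma''$. Losses
are thus postponed until a read, which does not affect the reachable control
states.

\medskip\noindent\textbf{Fact B} (\cite{cs}; see also \cite{ks,schmitz})\textbf{.}
\emph{Deciding whether $q_f$ is reachable is $\HAck$-hard, and hence not multiply
recursive. For a suitable fixed alphabet $\Sigma$ it is not primitive recursive.}
\medskip

By adding states and idle transitions, we make two assumptions. Every $q$ has
one or two outgoing transitions, named $\tau(q,u)$ and $\tau(q,v)$ and possibly
equal. The target of a write has only idle outgoing transitions.

\begin{definition}
\label{def:red}
Let $\mathcal U=\{u,v\}$ and $\mathcal C=\{c,d\}$. The plant $k_\Lambda$ has the
states in $Q$, two states $\tau^1,\tau^2$ for each transition $\tau$, and a state
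$\bot$. Its initial state is $q_0$. For $\tau=(q,\id{op},q')$, its steps are
\[
\begin{array}{lll}
q\step{e}\tau^1\ \text{ if }\tau=\tau(q,e),\qquad&
\tau^1\step{c}\tau^2\step{c}q',\qquad&\tau^2\step{d}\bot,\\[2pt]
\tau^1\step{d}\bot\ \text{ if $\tau$ is a read},\qquad&
\bot\step{c}\bot,&\bot\step{d}\bot.
\end{array}
\]
States in $Q$ have the property $\id{ctl}$, and $q_f$ also has $\id{fin}$. The
state $\tau^1$ has $\id{wr}_a$ if $\tau$ writes $a$, and $\id{rd}_a$ if $\tau$
reads $a$. The requirements are $f_1=\id{old}\wedge\id{gen}$ and
$f_2=\square\dlf$, where
\begin{align*}
\id{msg}_a&=\square(\neg\id{rd}_a\vee\dm{c}\id{true}),\\
\id{old}&=\neg\id{fin}\wedge[u][c][d]\dm{c}\id{true}
  \wedge[v][c][d]\dm{c}\id{true},\\
\id{new}&=[c][d][c]\id{false}\wedge[c][c]\id{old}\wedge
  \textstyle\bigwedge_{a\in\Sigma}(\neg\id{wr}_a\vee\id{msg}_a),\\
\id{gen}&=\square(\neg\id{ctl}\vee(\dm{u}\id{new}\wedge\dm{v}\id{new})).
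\end{align*}
\end{definition}

The plant is deterministic, and $f_1$ depends only on $\Sigma$. The idea is to
keep the channel in the odd layers, with its head at the top. A write places a
message in one layer through an uncontrollable witness. A read is a
controllable step demanded by a layer holding the message, which discards all
layers above it. Deadlock-freeness in the layer just below then discards the
message itself. The formulas $\id{old}$ and $\id{new}$ mark the tail of the
channel, and the step from $\tau^2$ to $\bot$ tests that the tail never moves
upwards.

To make this precise, we ignore the formula $\id{true}$ in layers and identify
$\{f_1\}$ with $\{\id{old},\id{gen}\}$. Neither affects (V1)--(V5). A layer
\emph{stores} $a$ if it contains $\id{msg}_a$. It has the status \emph{old} or
\emph{new}, or both, if it contains the formulas listed for the current plant
state:
\[
\begin{array}{c|c|c|c|c}
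 &\ q\in Q\ &\tau^1&\tau^2&\bot\\\hline
\text{old}&\id{old}&\ [c][d]\dm{c}\id{true}\ &[d]\dm{c}\id{true}&\dm{c}\id{true}\\
\text{new}\ &\text{(never)}&\id{new}&\ [d][c]\id{false},\ [c]\id{old}\ &\ [c]\id{false}
\end{array}
\]
A position is \emph{regular} if its even layers equal $\{\square\dlf\}$, and each
odd layer consists of $\id{gen}$, some formulas $\id{msg}_a$, and the formulas
for its status, if any. Initial positions are regular. Moves preserve
$\square$-formulas, and by the definition of $\nxt$ they act as follows on the
layers they retain.
\begin{itemize}
\item From $q$ to $\tau^1$, old layers stay old. A witness move makes one odd
layer new, and any odd layer can be chosen.
\item From $\tau^1$ to $\tau^2$, statuses are kept. If $\tau$ writes $a$, new
layers come to store $a$.
\item From $\tau^2$ to $q'$, new layers become old, and all others lose their
status.
\item From $\tau^2$ to $\bot$, statuses are kept.
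\item All other moves into $\bot$ erase statuses. Along $\bot\step{c}\bot$, new
layers also receive $\id{false}$.
\end{itemize}
In a regular position, only the following formulas give rise to conditions:
$\dlf$ in even layers; $\dm{u}\id{new}$ and $\dm{v}\id{new}$ in odd layers at
$q\in Q$; $\neg\id{fin}$ in old layers at $q\in Q$; $\dm{c}\id{true}$ in layers
storing $a$, at $\tau^1$ when $\tau$ reads $a$; and $\dm{c}\id{true}$ in old
layers at $\bot$.

A \emph{clash} consists of an old layer $i$ and a new layer $j\leq i$. Let $P_0$
be the set of regular positions that have no clash and, if their state is in
$Q$, no old layer.

\begin{lemma}
\label{lem:clash}
The set $P_0$ is viable. A regular position at $\bot$ with a clash is infeasible.
\end{lemma}
\begin{proof}
A member of $P_0$ at $q\in Q$ has no old layer, so (V1) holds and all its moves
lead into $P_0$. At $\tau^1$, conditions (V3) and (V4) are met by $c$-moves,
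which create no clash. At $\tau^2$ and $\bot$, condition (V4) is met by
$d$-moves.

Finally, consider (V3) for an old layer $i$ of any regular position at $\bot$.
There is only one $c$-step. The resulting position, cut at $i$, contains
$\id{false}$ if some layer $j\leq i$ was new, and lies in $P_0$ otherwise. This
completes the first claim and, with Lemma~\ref{lem:feas}, proves the second.\qed
\end{proof}

\begin{lemma}
\label{lem:reach}
If $q_f$ is reachable, the horizon is finite.
\end{lemma}
\begin{proof}
Let $(q_0,\gamma_0),\dots,(q_r,\gamma_r)$ be a computation with
$\gamma_0=\varepsilon$ and $q_r=q_f$, using transitions $\tau_1,\dots,\tau_r$.
Put $t_j=2(r-j)+1$. A regular position at $q_j$ \emph{represents stage $j$} if
its height is even, layer $t_j$ is old, and the letters of $\gamma_j$ are stored,
in order, in layers $i_1>\dots>i_l\geq t_j$. We allow $i_l=t_j$ only if $\tau_j$
is a write. The position $\iota_{2r+2}$ represents stage $0$.

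We show by downward induction on $j$ that positions representing stage $j$ are
infeasible. For $j=r$, condition (V1) fails. Let $j<r$, suppose that such a
position is feasible, and put $\tau=\tau_{j+1}$. We apply Lemma~\ref{lem:feas}
three times.

First, (V3) for layer $t_{j+1}=t_j-2$ gives a feasible position at $\tau^1$ of
the same height, in which layer $t_j$ is old and layer $t_{j+1}$ is new.

Second, we obtain a feasible position at $\tau^2$ and an even layer $i>t_j$ in
it. If $\tau$ is not a read, the only step from $\tau^1$ leads to $\tau^2$. Let
$i$ be the top layer and use (V4) for it. If $\tau$ is a read, let $i+1$ be the
layer storing the occurrence that is read, and use (V3) for it. In this case
$\tau_j$ is not a write, so $i+1>t_j$. Both numbers are odd, and hence $i>t_j$.

Third, (V4) for layer $i$ requires one of two positions of height $i$ to be
feasible. The $d$-move leads to a clash at $\bot$. The $c$-move leads to a
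position representing stage $j+1$: layer $t_{j+1}$ is old, the remaining letters
of $\gamma_j$ are still stored, and a written letter is stored in layer
$t_{j+1}$. Both positions are infeasible, a contradiction.\qed
\end{proof}

\begin{lemma}
\label{lem:unreach}
If $q_f$ is not reachable, the horizon is infinite.
\end{lemma}
\begin{proof}
A position \emph{spells} $a_1\cdots a_l$ if these letters are stored, in order,
in some layers $i_1>\dots>i_l$. Let $P_1$ be the set of regular positions at
states $q\in Q$ such that:
\begin{enumerate}
\item[(a)] no message is stored strictly below an old layer; and
\item[(b)] for some reachable configuration $(q,\gamma)$, every word spelled is a
subword of $\gamma$.
\end{enumerate}
Let $P_2$ contain the positions reached from $P_1$ by one move. Let $P_3$ contain
the positions at states $\tau^2$ reached from $P_2$ by a $c$-move, subject to one
restriction: if $\tau$ reads $a$, the top layer of the result must store $a$.
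Every $\iota_n$ lies in $P_1$. By Lemmas~\ref{lem:viable} and~\ref{lem:clash},
it suffices to show that $P_0\cup P_1\cup P_2\cup P_3$ supports the members of
$P_1$, $P_2$ and $P_3$.

A member of $P_1$ has a state other than $q_f$, by (b), and all its moves lead
into $P_2$. So it is supported.

Consider a member of $P_2$ at $\tau^1$. If $\tau$ is not a read, only (V4)
applies, and it is met by $c$-moves into $P_3$. If $\tau$ reads $a$, then (V4) is
met by $d$-moves into $P_0$. Condition (V3) applies to the layers storing $a$,
and the $c$-move cut at such a layer leads into $P_3$.

Consider $p''\in P_3$ at $\tau^2$, derived from $p\in P_1$ with configuration
$(q,\gamma)$. Only (V4) applies, say for the even layer $i$. If the prefix of
height $i$ has no clash, the $d$-move leads into $P_0$. Otherwise this prefix has
exactly one new layer $j$, at or below an old layer. Let $p'$ be the result of
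the $c$-move cut at $i$. We show $p'\in P_1$.

The only old layer of $p'$ is $j$. By (a), all messages of $p$ lie at or above
$j$, and a message can have been added only in layer $j$. So $p'$ satisfies (a).
For (b), let $\beta$ be any word spelled by $p'$.
\begin{itemize}
\item If $\tau$ is idle, $p$ spells $\beta$, so $\beta$ is a subword of $\gamma$.
\item If $\tau$ writes $a$, the added message can only supply the last letter of
$\beta$. So $\beta$ is a subword of $\gamma a$.
\item If $\tau$ reads $a$, the top layer of $p''$ stores $a$. That layer is odd
and hence strictly above $i$, so $p$ spells $a\beta$. In particular, $a$ occurs
in $\gamma$. Write $\gamma=\gamma'a\gamma''$ at its first occurrence. Then
$\beta$ is a subword of $\gamma''$.
\end{itemize}
In each case, one $\tau$-successor of $(q,\gamma)$ serves for all $\beta$.\qed
\end{proof}

\begin{theorem}
\label{thm:hard}
The following statements hold for deterministic plants with two requirements,
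the second of which is $\square\dlf$.
\begin{enumerate}
\item The failure problem is $\HAck$-complete, as it is without these
restrictions.
\item No multiply-recursive function of the input size bounds the finite
horizons. For a suitable fixed first requirement, no primitive recursive
function of the plant size bounds them.
\item These lower bounds hold on instances in which every member of every
optimal run is simulation equivalent to the plant, so that each round of such a
run is maximally permissive.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Definition~\ref{def:red} is computable in polynomial time. Hardness follows
from Lemmas~\ref{lem:reach} and~\ref{lem:unreach} and Fact B. Membership is
Theorem~\ref{thm:conv}.

(2) If $B$ bounds the horizon whenever it is finite, then the horizon is finite
exactly when $\iota_{B+1}$ is infeasible. This can be tested in time elementary
in $B$ and the input size. A multiply-recursive bound would therefore contradict
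Fact B. Since $f_1$ depends only on $\Sigma$, the second claim follows in the
same way.

(3) Consider a position reached from $\iota_n$ by taking plain successors at
least once. It has no new layer, and hence no old layer if its state is in $Q$.
So it lies in $P_0$ and is feasible. If $\iota_n$ is also feasible, every
reachable state of $M^n$ therefore retains all steps of its plant state. This
gives $k_\Lambda\simeq M^n\simeq S^n$. By Theorem~\ref{thm:opt}, every member of
an optimal run is simulation equivalent to $k_\Lambda$. In particular, it
simulates everything that its predecessor simulates.\qed
\end{proof}

\section{Conclusions}

Because synthesis in the sense of \cite{hrf} returns a plant, requirements can
be imposed one at a time. The most permissive outcome of this process always
stabilizes up to simulation, unless the process fails, and its limit is
computable. The cost is hyper-Ackermannian in the worst case, whereas one round
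for the conjunction takes exponential time. Even a very long sequence of rounds
without loss of behavior does not rule out later failure. The cause is that a
witness for an uncontrollable event, once introduced, constrains every later
round.

We have not settled whether it is decidable that an optimal run becomes
stationary up to partial bisimulation in both directions. This is a finer notion
of convergence than the one studied here.

\end{document}
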